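# On the Limits of Low-Degree Estimation in Spiked Tensor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether low-degree polynomials correctly predict which noisy estimation problems can be solved efficiently. We show that they do not, already for rank-one tensor PCA with Gaussian noise and a fixed i.i.d. prior. Let the entries of the spike follow Student's $t$ law with three degrees of freedom, and let the signal exceed the information-theoretic limit by a polylogarithmic factor. Then thresholded power iteration recovers the spike in nearly linear time, while no polynomial of degree $n^{c/\log\log n}$ asymptotically improves on the zero estimator. With a bounded prior and polylogarithmic rank, the failure extends to degree $n^{\Omega(1)}$ and to a polynomially wide range of signal strengths. Both algorithms need only statistical queries. The lower bounds rest on a comparison that holds for every prior: Gaussian noise can be replaced by random erasures without increasing the error or the coordinate degree of an estimator.

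## 1 Introduction

Low-degree polynomials have become a standard tool for locating the computational limits of high-dimensional estimation [SW22, LZ22, EGV24, SW25, Wei25]. One computes the smallest mean squared error attained by a polynomial of degree $D$ in the data. If this error is trivial for every polylogarithmic $D$, one concludes that no polynomial-time algorithm does better. We call this the *low-degree conjecture for estimation*.

The conjecture is informal, and is meant for problems with enough symmetry and noise. Its main use is in spiked models, where a low-rank signal with independent latent coordinates is observed in Gaussian noise. Is it true there? Does a low-degree lower bound at least rule out power iteration, or statistical query (SQ) algorithms?

There is evidence in its favor. Constant-degree polynomials match approximate message passing in rank-one matrix estimation [MW25]. For hypothesis testing, low-degree and SQ lower bounds are almost equivalent [BBH+21].

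The exceptions known to us lie outside noisy spiked models. Lattice methods need essentially noiseless data [ZSWB22]. The main counterexamples to the testing conjecture in [HW21, BHJK25] use error-correcting codes, and the one in [JV26] uses anti-concentration in robust subspace recovery. The closest work is that of Koehler and Mossel [KM22], extended in [HM25]. They show that low-degree polynomials can fail to estimate the root of a broadcast process on a tree when efficient algorithms succeed, and [KM22] includes a version solved by statistical queries. There the latent variables are dependent across a tree of growing depth, and the target is one hidden label.

We answer both questions negatively in the tensor PCA model of [RM14],
$$Y=\frac{\lambda}{n}\,x^{\otimes 3}+Z,\qquad x_1,\dots,x_n\ \text{i.i.d. with variance one}.\tag{1}$$
For Rademacher or Gaussian entries, recovery becomes possible at $\lambda\asymp1$, while known efficient algorithms need $\lambda\gtrsim n^{1/4}$. Our contributions are as follows.

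*(a)* For a fixed prior with cubic tails and $\lambda=\log^2n$, thresholded power iteration recovers $x$. Estimators of degree $n^{c/\log\log n}$ explain a vanishing fraction of its variance. The usual reading of degree as log-runtime would predict time $\exp(n^{\Omega(1/\log\log n)})$, whereas the true time is nearly linear.

*(b)* For a bounded prior and rank $\lfloor\log^2n\rfloor$, the failure holds up to degree $n^{\Omega(1)}$. It covers almost the whole range of signal strengths that is conjecturally hard for tensor PCA, at every order $k\ge3$.

*(c)* We prove that Gaussian observations are dominated by randomly erased noiseless observations, *at each degree separately*. When the signal has random signs, this reduces low-degree lower bounds to a question about small subgraphs of a random hypergraph.

| Model | Signal strength | Power iteration | Degree that still fails |
|---|---|---|---|
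| Rank one, fixed prior, order 3 | $\lambda=\log^2 n$ | relative error $o(1)$ | $n^{\Omega(1/\log\log n)}$ |
| Rank $\lfloor\log^2 n\rfloor$, bounded prior, order $k$ | $(\log n)^{2k}\le\lambda\le n^{(k-2)/4-\varepsilon}$ | exact recovery | $n^{\varepsilon/k}$ |

*Table 1: The separations of Theorems 5.1 and 5.2.*

To see the mechanism, consider (1) with $\mathbb P(|x_i|\ge t)\asymp t^{-3}$. The largest coordinate is visible on the diagonal of $Y$. The coordinates above $t$ have total energy about $n/t$. Once they are known, contracting $Y$ against them reveals every coordinate above roughly $t/\lambda$. After about $\log n/\log\lambda$ such steps we reach the coordinates of constant size, which carry almost all of the energy.

Each step uses the previous estimate twice. An algorithm stores this estimate, whereas substituting it into a polynomial doubles the degree. We prove that no polynomial avoids this exponential growth.

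## 2 Setting

**Gaussian additive models.** We observe $Y_e=X_e+Z_e$ for $e$ in a finite set $\mathcal E$. The $Z_e$ are i.i.d. $\mathsf N(0,1)$ and independent of all latent variables. Logarithms are natural, and "with high probability" means with probability $1-o(1)$ as $n\to\infty$. Constants $c,C$ may depend on the prior $\pi$, the order $k$ and $\varepsilon$. For a vector $x$ and $S\subseteq[n]$, we write $x_S=\prod_{i\in S}x_i$.

**The heavy-tailed spike.** This is model (1), with $\mathcal E=[n]^3$ and $x_i\sim\pi$.

**Assumption 2.1.** *The law $\pi$ is symmetric, has variance one and does not depend on $n$. There are $c_1,c_2>0$ with $c_1t^{-3}\le\mathbb P(|x_1|\ge t)\le c_2t^{-3}$ for all $t\ge1$.*

The normalized Student law with three degrees of freedom is an example.

**The layered spike.** Each $i\in[n]$ independently receives a uniform layer $\ell_i\in\{0,\dots,L\}$ and an independent uniform sign $\sigma_i$. Let $v_0$ be the indicator vector of layer $0$, and let $(v_t)_i=\sigma_i\mathbf 1\{\ell_i=t\}$ for $t\ge1$. With $\mathcal E=[n]^k$, the signal is
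$$X=\frac{\lambda}{n^{(k-1)/2}}\sum_{t=1}^L v_{t-1}^{\otimes(k-1)}\otimes v_t .\tag{2}$$
Chains in which each recovered part unlocks the next are familiar from spatial coupling [KRU11] and staircase functions [ABB+21].

**What does the estimator know?** Both models are invariant under permutations of $[n]$. Our algorithms know only $\lambda$ and, in (2), $L$. Our lower bounds hold even if the estimator is given all magnitudes $|x_i|$ in (1), or all layers $\ell_i$ in (2).

## 3 Low-Degree Estimators and Gradient Queries

**Low-degree estimators.** A function of $Y$ has *coordinate degree* at most $D$ if it can be written as $f=\sum_{A\subseteq\mathcal E,\,|A|\le D}f_A(Y_A)$ with each term square integrable [Hop18, Kun25]. For a square-integrable function $\varphi$ of the latent variables, let
$$\mathsf{MMSE}_D(\varphi\mid Y)=\inf_f\ \mathbb E\,(f(Y)-\varphi)^2,$$
where $f$ ranges over such functions.

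**Remark 3.1.** This class allows arbitrary truncation or thresholding of the entries. Moreover, we prove our bounds conditionally on the magnitudes or layers. After this conditioning, every polynomial of degree $D$ belongs to the class. The failure we exhibit is therefore not caused by infinite moments of the prior.

**Gradient queries.** For a unit vector $u$, let $X[u]\in\mathbb R^n$ be the gradient of $v\mapsto\langle X,u^{\otimes(k-1)}\otimes v\rangle$. A *gradient query* of tolerance $\tau$ returns any $g$ with $\|g-X[u]\|_\infty\le\tau$. As in [JMS24], we allow worst-case errors and treat gradients as a special type of statistical query (see Section 6). The standard Gaussian cloning trick answers adaptive queries from a single observation.

**Lemma 3.2.** *Given $Y$, one can answer $T\le n$ adaptive rounds of at most $n$ gradient queries each so that, with high probability, all answers have tolerance $3\sqrt{T\log n}$.*

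## 4 Erasures and Generating Sets

**Definition 1 (Erasure model).** Given $X$, and independently for each $e\in\mathcal E$, let $W_e=X_e$ with probability $1-\exp(-X_e^2)$, and let $W_e=0$ otherwise. The *revealed set* is $R=\{e:W_e\ne0\}$.

**Theorem 4.1.** *For every prior, every square-integrable target $\varphi$ and every $D$,*
$$\mathsf{MMSE}_D(\varphi\mid Y)\ \ge\ \mathsf{MMSE}_D(\varphi\mid W).$$

For unrestricted estimators, comparisons with erasure channels are known as information percolation [PW20, AB20]. The new point is that the degree is preserved. The theorem therefore remains useful when the signal is statistically recoverable.

Suppose now that $X_e=\mu_e\,\sigma_{\partial e}$, where $\mu_e\in\mathbb R$ and $\partial e\subseteq[n]$ are fixed and $\sigma$ is uniform on $\{\pm1\}^n$. Both of our models have this form after conditioning on the magnitudes or layers.

**Definition 2 (Generating sets).** A set $\alpha\subseteq\mathcal E$ *generates* $S\subseteq[n]$ if $S$ is the symmetric difference of the sets $\partial e$, $e\in\alpha$. We write $p_D(S)$ for the probability that some $\alpha\subseteq R$ with $|\alpha|\le D$ generates $S$.

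**Corollary 4.2.** $\mathsf{MMSE}_D(\sigma_S\mid Y)\ge1-p_D(S)$.

Both results are proved in Appendix A.

**Remark 4.3.** For the Rademacher prior in (1), a short count gives $p_D(\{1\})=O(n^{-1/2})$ whenever $\lambda\le\frac16(n/D)^{1/4}$ (Appendix D). Corollary 4.2 thus recovers the familiar trade-off between signal and degree; compare [KMW24].

## 5 Main Result: Separating Power Iteration from Low-Degree Estimators

We use the following algorithm for model (1), with gradient queries of tolerance $\tau$.

**Algorithm 1.**

1. Query the $n$ standard basis vectors to estimate every $X_{iii}$. Let $u$ be the basis vector whose estimate is largest in absolute value.
2. Repeat $\lceil\log n\rceil$ times: query $u$ to get $g$, set to zero all coordinates with $|g_i|<3\tau$, and normalize the result to get the new $u$.
3. Query $u$ once more to get $g$, and output $\hat x=(n/\lambda)^{1/3}\,g/|\langle g,u\rangle|^{2/3}$. Output $0$ instead if $\|\hat x\|>2\sqrt n$ or if a division by zero occurred.

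This combines diagonal initialization [JL09] with iterative thresholding [Ma13]. Starting from one large coordinate also helps in sparse phase retrieval [WR21].

**Theorem 5.1.** *Consider model (1) under Assumption 2.1, with $\log^2n\le\lambda\le n^{1/4}$.*

**(a) Power iteration.** *Algorithm 1, run on $Y$ through Lemma 3.2, uses $O(n^3\log n)$ arithmetic operations and satisfies $\mathbb E\|\hat x-x\|^2=o(n)$.*

**(b) Low degree.** *If $D\le\frac1{60}\,n^{1/(130\log\lambda)}$, then $\mathsf{MMSE}_D(x_S\mid Y)\ge1-o(1)$ for every $S$ with $1\le|S|\le3$.*

The zero estimator has error exactly one. So part (b) covers the spike, its pairwise products and the signal entries with distinct indices. It rules out every polylogarithmic degree whenever $\log\lambda=o(\log n/\log\log n)$. In particular, the separation does not depend on tuning $\lambda$ to a critical window.

**Theorem 5.2.** *Fix $k\ge3$ and $\varepsilon\in(0,1/4)$. Consider model (2) with $1\le L\le\log^2n$ and $(\log n)^{2k}\le\lambda\le n^{(k-2)/4-\varepsilon}$.*

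**(a) Power iteration.** *With high probability, $L$ steps of rounded power iteration recover $X$ exactly, using $O(Ln^k)$ operations.*

**(b) Low degree.** *For $1\le D\le n^{\varepsilon/k}$,*
$$\sum_{e}\mathsf{MMSE}_D(X_e\mid Y)\ \ge\ \Big(1-\frac{1+\varepsilon^{-1}\log D}{L}-o(1)\Big)\,\mathbb E\|X\|_F^2 .$$

The proofs are in Appendices B and C. In Theorem 5.2, any rank $L=\omega(\log\log n)$ already defeats all polylogarithmic degrees.

**Remark 5.3.** The signal needed in Theorem 5.1(a) is optimal up to the factor $\log^2n$. Given the magnitudes, index $1$ occurs in a revealed entry with probability at most $3\lambda^2x_1^2\|x\|^4/n^2$. If $\lambda\to0$, this tends to zero in probability. Corollary 4.2 with $D=n^3$ then shows that every estimator of $x_1$ has error at least $1-o(1)$.

## 6 Relationship Between Statistical Queries and Low-Degree Estimators

Following [BBH+21, DH21], we split the observation into $N$ samples $Y^{(j)}=X/\sqrt N+Z^{(j)}$, independent given $X$. A statistical query [Kea98] is a function of one sample with values in $[0,1]$. The oracle returns its expectation given $X$, up to an adversarial error of $N^{-1/2}$.

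**Proposition 6.1.** *Let $N\ge n^k$, where $k=3$ for model (1). The recovery guarantees of Theorems 5.1(a) and 5.2(a) are attained with $O(n^2)$ statistical queries. The bounds of Theorems 5.1(b) and 5.2(b) hold for estimators of coordinate degree $D$ in all entries of all $N$ samples.*

The proof is in Appendix D. Dudeja and Hsu [DH21] showed that SQ algorithms can need polynomially more samples than spectral methods in tensor PCA. Proposition 6.1 shows that they can also be much stronger than low-degree estimators. Thus the implication of [BBH+21] from low-degree hardness to SQ hardness does not extend to estimation in spiked models.

## 7 Conclusion and Outlook

We showed that independent latent coordinates, permutation symmetry and Gaussian noise do not make low-degree lower bounds valid for estimation. The algorithms that beat them are standard iterative methods, run for a growing number of rounds.

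**What is not refuted.** Detection against pure noise is easy in both models, so our results do not contradict the testing conjecture of [Hop18]. Like those of [SW22], our bounds concern the squared error of the low-degree function itself. They do not cover a threshold applied afterwards.

**Matrices and fixed priors.** In rank one, the ratio of signal strengths over which we prove a separation is superpolylogarithmic but $n^{o(1)}$. We do not know whether a fixed prior of fixed rank can give a polynomial ratio. Sparse PCA with a power-law spike is another natural candidate. It needs a different comparison, because a revealed entry exposes part of the support.

## Appendix A. Proofs of Theorem 4.1 and Corollary 4.2

**Proof outline.** We construct a linear map from functions of $Y$ to functions of $W$. The map does not depend on $X$, but it is an $L^2$ contraction conditionally on every value of $X$.

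**One coordinate.** Write $\gamma_b=\mathsf N(b,1)$ and $p(b)=1-e^{-b^2}$. Define signed measures of total mass one by
$$\nu_0=\gamma_0,\qquad \nu_b=\gamma_0+\frac{\gamma_b-\gamma_0}{p(b)}\quad(b\neq0).$$
Fix $b\neq0$ and $p=p(b)$. Let $w=b$ with probability $p$, and $w=0$ otherwise. For $f\in L^2(\gamma_b)$, put $m_b=\int f\,d\gamma_b$ and $m_0=\int f\,d\gamma_0$. Under $\gamma_b$, the density $d\gamma_0/d\gamma_b$ has mean one and variance $e^{b^2}-1$. Cauchy–Schwarz gives
$$(m_b-m_0)^2\le(e^{b^2}-1)\operatorname{Var}_{\gamma_b}(f).$$
The random variable $\int f\,d\nu_w$ has mean $m_b$ and variance
$$\frac{1-p}{p}\,(m_b-m_0)^2=\frac{(m_b-m_0)^2}{e^{b^2}-1}\le\operatorname{Var}_{\gamma_b}(f).$$
Hence $f\mapsto\int f\,d\nu_w$ is a contraction from $L^2(\gamma_b)$ to $L^2$ of the law of $w$. This also holds for $b=0$, where $w=0$ and the map is the expectation.

**Tensorization.** Define
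$$Uf(w)=\int f\ d\Big(\bigotimes_{e\in\mathcal E}\nu_{w_e}\Big).$$
Condition on the latent variables, and hence on $X$ and $\varphi$. The laws of $Y$ and $W$ are then product measures. For each possible value $w$ of $W$, the measure $\bigotimes_e\nu_{w_e}$ has a square-integrable density with respect to the law of $Y$. So $U$ is well defined on the conditional $L^2$ space, where it equals the tensor product of the one-coordinate maps.

A tensor product of Hilbert space contractions is a contraction. Since $U$ also fixes constants,
$$\mathbb E\big[(Uf(W)-\varphi)^2\mid X,\varphi\big]\le\mathbb E\big[(f(Y)-\varphi)^2\mid X,\varphi\big].$$
Each $\nu_b$ has mass one, so $Uf_A$ depends only on $W_A$. It is square integrable by the contraction property. Thus $U$ does not increase coordinate degree, and taking expectations proves Theorem 4.1. ∎

**Proof of Corollary 4.2.** The set $R$ contains each $e$ independently with probability $1-e^{-\mu_e^2}\le\mu_e^2$, and it is independent of $\sigma$. Condition on $R$. A function of $W_A$ is then a function of the signs $\sigma_{\partial e}$, $e\in A\cap R$. It is therefore a linear combination of characters $\sigma_{S'}$ with $S'$ generated by a subset of $A\cap R$.

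If no subset of $R$ of size at most $D$ generates $S$, then every function of coordinate degree $D$ is orthogonal to $\sigma_S$. Its conditional squared error is at least one. Average over $R$ and apply Theorem 4.1. ∎

## Appendix B. Proof of Theorem 5.1

### B.1 Theorem 5.1(b): lower bound

Fix the magnitudes and write $x_i=\sigma_i|x_i|$. We call indices *vertices* and elements of $[n]^3$ *edges*. Here $\partial e$ is the set of vertices occurring an odd number of times in $e$. Put
$$a_i=\max(|x_i|,1),\qquad M=\frac1n\sum_ia_i^3,\qquad K=\log(24\lambda^2M^2).$$

**Lemma B.1.** *Suppose that $\lambda\ge1$, $1\le|S|\le3$, and $a_i\le n^{1/9}$ for $i\in S$. If $1\le D\le\frac1{60}n^{1/(26K)}$, then $p_D(S)\le n^{-1/9}$.*

**Proof outline.** We explore a generating set breadth first from $S$, and give each vertex a height that is large when its magnitude is small. A weighted first-moment bound shows that the total height reached nearly doubles in each generation. A small generating set cannot sustain this growth.

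**Heights.** Let $w_i=a_i^2n^{-2/3}$ and $\theta=(5D)^{-2/3}$. Then
$$\mathbb P\big((i,j,l)\in R\big)\le\lambda^2w_iw_jw_l,\qquad\sum_iw_i^{3/2}=M.$$
Call $i$ *light* if $w_i<\theta$, and *heavy* otherwise. The height of a light vertex is
$$h_i=\frac12\log\frac{\theta}{w_i}=\frac13\log\frac{n}{5Da_i^3}\in\Big(0,\ \frac13\log n\Big].$$
The hypothesis on $D$ implies $5D\le n^{1/3}$. So every $i\in S$ is light, with $h_i\ge\frac19\log n$. Put $H_0=\sum_{i\in S}h_i$.

**Explorations.** Each light vertex is *unseen*, *active* or *retired*. Active vertices wait in a first-in-first-out queue. Initially the queue holds $S$ in increasing order, and all other light vertices are unseen. A step proceeds as follows.

1. Remove the first vertex $v$ from the queue and retire it.
2. Choose an edge that contains $v$ and has not been chosen before.
3. Delete the first occurrence of $v$ from this edge and process the other two entries in order. An unseen light vertex becomes active and joins the queue. An active vertex leaves the queue and is retired. Heavy and retired vertices are unaffected.

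An *exploration* of length $m$ is a sequence of $m$ edges that can be chosen in this way. The sequence determines the states of all vertices. Its score is
$$\Psi=2\sum_{i\text{ retired}}h_i-\sum_{i\notin S\text{ active or retired}}h_i .$$

**Bounding the score.** We claim that for $m\le D$,
$$\sum_{\text{explorations }(e_1,\dots,e_m)}e^{\Psi}\prod_{j=1}^m\mathbb P(e_j\in R)\ \le\ (e^K/2)^m.\tag{3}$$
It suffices to bound the total factor contributed by one step, given the previous steps. There are at most three positions for $v$ in the new edge, and $v$ contributes $w_ve^{2h_v}=\theta$. Each of the other two entries $i$ contributes $w_i$ times its multiplicative effect on $e^\Psi$:

| State of $i$ when processed | Contribution |
|---|---|
| unseen light | $w_ie^{-h_i}=w_i^{3/2}\theta^{-1/2}$ |
| heavy | $w_i\le w_i^{3/2}\theta^{-1/2}$ |
| active | $w_ie^{2h_i}=\theta$ |
| retired | $w_i\le\theta$ |

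At most $3+2D\le5D$ vertices are active or retired, and $5D\theta=\theta^{-1/2}$. So the sum over $i$ is at most $(M+1)\theta^{-1/2}$, whatever the current states are. We sum over the second entry and then over the first. Since $M\geq 1$, one step contributes at most
$$3\lambda^2\theta\cdot(M+1)^2\theta^{-1}\le12\lambda^2M^2=e^K/2,$$
which proves (3).

The edges of an exploration are distinct, so the product in (3) is the probability that they all lie in $R$. By Markov's inequality, except with probability $\sum_{m\ge1}2^{-m}e^{-H_0}\le n^{-1/9}$,
$$\Psi\le mK+H_0\quad\text{for every exploration inside }R\text{ of length }m\le D.\tag{4}$$

**Growth of a generating set.** Assume (4), and suppose that $\alpha\subseteq R$ generates $S$ with $|\alpha|\le D$. Explore using only edges of $\alpha$ until the queue is empty. An unchosen edge of $\alpha$ is always available for the first vertex in the queue:

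- An active vertex in $S$ has not occurred in a chosen edge, and it occurs an odd number of times in $\alpha$.
- An active vertex outside $S$ has occurred exactly once in the chosen edges, and it occurs an even number of times in $\alpha$.

The exploration has at most $D$ steps.

Give the vertices of $S$ generation $0$. A vertex activated in a step that starts from generation $t$ has generation $t+1$. Generation $t$ has at most $|S|2^t$ vertices. Let $H_t$ be the total height of generations $0,\dots,t$.

Consider the first time between steps at which no vertex of generation at most $t$ is active. By the queue order, generations $0,\dots,t$ are retired, generation $t+1$ has been activated, and no later generation has appeared. At most $|S|2^{t+1}$ steps have been taken. So (4) gives
$$2H_t-(H_{t+1}-H_0)\le\Psi\le|S|2^{t+1}K+H_0 .$$
This says $2^{-(t+1)}H_{t+1}\ge2^{-t}H_t-|S|K$. By induction, for every $t\ge0$,
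$$H_t\ge2^t|S|\Big(\frac19\log n-tK\Big).$$

Take $t=\lfloor\log n/(18K)\rfloor$, so that $H_t\ge2^t(\log n)/18$. At most $5D$ vertices are ever activated, so $H_t\le\frac53D\log n$. Hence $2^t\le30D$. But $18/\log2<26$ gives $2^t>\frac12n^{1/(26K)}\ge30D$. This contradiction proves the lemma. ∎

**Averaging over the magnitudes.** By Assumption 2.1,
$$\mathbb P\big(\max_ia_i^3>n\log n\big)=O(1/\log n),\qquad \mathbb E\min(a_1^3,n\log n)=O(\log n).$$
By Markov's inequality, the event $\mathcal G=\{M\le\log^2n,\ \max_{i\in S}a_i\le n^{1/9}\}$ has probability $1-o(1)$.

On $\mathcal G$ we have $M\le\lambda$, and so $K\le5\log\lambda$ for large $n$. Lemma B.1 therefore applies to every $D\ge1$ allowed by the theorem, and the case $D=0$ is trivial. Applying Corollary 4.2 conditionally on the magnitudes gives
$$\mathsf{MMSE}_D(x_S\mid Y)\ge(1-n^{-1/9})\,\mathbb E[x_S^2\mathbf 1_{\mathcal G}]=1-o(1).$$
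The last equality holds because $x_S^2$ has mean one and its law does not depend on $n$. ∎

### B.2 Theorem 5.1(a): upper bound

We analyze Algorithm 1 for any tolerance $\tau\ge1$ such that $\rho:=\lambda/\tau\to\infty$. Lemma 3.2 with $T=\lceil\log n\rceil+2$ provides $\tau\le4\log n$, which qualifies. Creating the copies and answering the queries takes $O(n^3\log n)$ operations.

**A typical spike.** Let $t_*=n^{1/3}\rho^{-1/6}\ge1$. With high probability, $\|x\|^2\le2n$ and
$$\#\{i:|x_i|\ge t\}\ge\frac{c_1n}{16t^3}\quad\text{for all }1\le t\le t_*.\tag{5}$$
To see (5), consider the points $t_j=2^{-j}t_*\ge1$. The count at $t_j$ is binomial with mean at least $c_1nt_j^{-3}=c_18^j\sqrt\rho$. It falls below half its mean with probability at most $\exp(-c_18^{j-1}\sqrt\rho)$, and these probabilities sum to $o(1)$. Every $t\in[1,t_*]$ has such a point in $[t,2t]$.

**Resolution.** For a unit vector $u$, let $\delta(u)=n/(\rho\langle x,u\rangle^2)$. Since $X[u]=\frac\lambda n\langle x,u\rangle^2x$, every valid answer has the form
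$$g=\frac{\tau}{\delta}(x+\xi),\qquad\|\xi\|_\infty\le\delta=\delta(u).$$

**Initialization.** By (5), $\max_i|x_i|\ge t_*$. The selected index therefore has $|x_i|^3\ge t_*^3-2n/\rho\ge t_*^3/2$ for large $n$. So the first iterate has
$$\delta\le\frac{2n}{\rho t_*^2}=\frac{2t_*}{\sqrt\rho}\le\frac{t_*}4 .$$

**One iteration.** Suppose $\delta\le t_*/4$. The retained set is $J=\{i:|x_i+\xi_i|\ge3\delta\}$. It contains every $i$ with $|x_i|\ge4\delta$. Applying (5) at $t=\max(4\delta,1)$ gives
$$\sum_{i\in J}x_i^2\ge\frac{c_1n}{16\max(4\delta,1)}.$$
On $J$ we have $|\xi_i|\le|x_i|/2$. So the next iterate $u'$ makes an angle of at most $\pi/6$ with the restriction of $x$ to $J$, and $\langle x,u'\rangle^2\ge\frac34\sum_{i\in J}x_i^2$. For large $n$, it follows that
$$\delta(u')\le\frac C\rho\max(4\delta,1)\le\max\Big(\frac\delta3,\ \frac C\rho\Big)\le\frac{t_*}4 .$$

**Output.** Since $\rho\le n^{1/4}$, after $\lceil\log n\rceil$ iterations we have $\delta\le C/\rho$. Thus $\langle x,u\rangle^2\ge n/C$, and the last answer has $\|\xi\|\le C\sqrt n/\rho$. The output is
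$$\hat x=(x+\xi)\left|\frac{\langle x,u\rangle}{\langle x+\xi,u\rangle}\right|^{2/3}=\big(1+O(1/\rho)\big)(x+\xi).$$
Hence $\|\hat x-x\|\le C\sqrt n/\rho$ with high probability, and on this event the output is not reset to zero.

In every case, $\|\hat x-x\|^2/n\le8+2\|x\|^2/n$. This bound is uniformly integrable, so $\mathbb E\|\hat x-x\|^2=o(n)$. ∎

## Appendix C. Proof of Theorem 5.2

### C.1 Theorem 5.2(b): lower bound

Fix the layers. An edge $e\in[n]^k$ has *level* $t$ if its first $k-1$ entries lie in layer $t-1$ and its last entry lies in layer $t$. Edges that have a level satisfy
$$X_e^2=\mu^2:=\lambda^2n^{1-k}\le n^{-k/2-2\varepsilon}.$$
All other edges have $X_e=0$ and are never revealed. Now $\partial e$ consists of the vertices outside layer $0$ that occur an odd number of times in $e$.

Fix a target edge of level $t$. Its signal is $\mu\sigma_S$, where $|S|\le k$ and $S$ contains a vertex of layer $t$.

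**Expansion.** We use the standard expansion count for random XOR instances (see, e.g., [Sch08]). Put $\kappa=k/2+\varepsilon$. We claim that, except with probability $O(n^{-\varepsilon/2})$, every $\beta\subseteq R$ with $1\le|\beta|\le D$ contains more than $\kappa|\beta|$ distinct vertices outside $S$. Indeed, a violation with $m$ edges has probability at most
$$\binom n{\lfloor\kappa m\rfloor}\binom{(\lfloor\kappa m\rfloor+k)^k}{m}\mu^{2m}\le\big(C(n/m)^\kappa m^{k-1}\mu^2\big)^m\le\big(Cn^{-\varepsilon}D^{k/2}\big)^m\le\big(Cn^{-\varepsilon/2}\big)^m .$$
Summing over $m$ proves the claim.

The edges of $\beta$ have $k|\beta|$ entries in total. On the event of the claim, at least $(2\kappa-k)|\beta|=2\varepsilon|\beta|$ vertices outside $S$ therefore occur exactly once in $\beta$.

**Growth across levels.** On this event, suppose that $\alpha\subseteq R$ generates $S$ with $|\alpha|\le D$. Write $\alpha_s$ and $\alpha_{\ge s}$ for its edges of level $s$ and of level at least $s$. Since $S$ meets layer $t$, the set $\alpha_{\ge t}$ is nonempty.

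Let $1\le s<t$, and consider a vertex outside $S$ that occurs exactly once in $\alpha_{\ge s+1}$. Its layer is at least $s\ge1$, so it occurs an even number of times in $\alpha$. It must therefore also occur in an edge of level at most $s$. Given its layer, it can do so only as the last entry of an edge of level $s$.

Thus $|\alpha_s|\ge2\varepsilon|\alpha_{\ge s+1}|$, and by induction
$$D\ge(1+2\varepsilon)^{t-1}\ge e^{\varepsilon(t-1)}.$$
Consequently $p_D(S)=O(n^{-\varepsilon/2})$ whenever $t>1+\varepsilon^{-1}\log D$, uniformly over the layers and the target edge. By Corollary 4.2, each such entry is estimated with conditional error at least $(1-o(1))\mu^2$. Each of the $L$ levels has the same expected number of edges, so summing over entries proves the bound. ∎

### C.2 Theorem 5.2(a): upper bound

Let $\eta=\frac12\lambda(L+1)^{1-k}$, and start from $u=\mathbf 1/\sqrt n$. For $t=1,\dots,L$, query $u$ to get $g$, and set
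$$(\hat v_t)_i=\operatorname{sign}(g_i)\,\mathbf 1\{|g_i|\ge\eta\},\qquad u=\hat v_t/\|\hat v_t\|.$$
Let $\hat v_0$ be the indicator of the coordinates that are never selected.

By Hoeffding's inequality, with high probability every layer has $(1+o(1))n/(L+1)$ vertices and $|\langle\mathbf 1,v_t\rangle|\le n^{2/3}$ for all $t\ge1$. Then
$$\big\|X[\mathbf 1/\sqrt n]-2\eta v_1\big\|_\infty=o(\eta),\qquad X\big[v_{t-1}/\|v_{t-1}\|\big]=\frac{(1+o(1))\lambda}{(L+1)^{(k-1)/2}}\,v_t .$$
The last coefficient is at least $2\eta$ for large $n$. By induction, any answers of tolerance $\eta/2$ give $\hat v_t=v_t$ for all $t$.

To run the algorithm on $Y$, take $g=Y[u]$. The $L$ query vectors of a successful run are functions of the latent variables alone. For each of them, $Z[u]$ has standard Gaussian entries. With high probability all these entries are at most $2\sqrt{\log n}\le\eta/2$ in absolute value, so the same induction applies. ∎

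## Appendix D. Proofs of Technical Results

**Lemma 3.2.** Draw independent standard Gaussian tensors $G_1,\dots,G_T$ with average $\bar G$, and let $Y_t=Y+\sqrt T\,(G_t-\bar G)$. Given $X$, these tensors are jointly Gaussian and uncorrelated, with mean $X$ and entrywise variance $T$. They are therefore independent.

Answer a query $u$ in round $t$ by $Y_t[u]$. Given $X$ and the earlier rounds, each coordinate of the error is $\mathsf N(0,T)$. There are at most $n^3$ such coordinates. Each exceeds $3\sqrt{T\log n}$ in absolute value with probability at most $2n^{-9/2}$, and a union bound finishes the proof. ∎

**Remark 4.3.** Consider a sequence of $3m$ indices in which only the index $1$ occurs an odd number of times. It can be described by one position holding $1$, a pairing of the other positions, and an index for each pair. There are thus at most $3m\,(3mn)^{(3m-1)/2}$ such sequences.

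For $m\le D$, the expected number of subsets of $R$ of size $m$ that generate $\{1\}$ is at most
$$\frac{3m\,(3mn)^{(3m-1)/2}}{m!}\Big(\frac\lambda n\Big)^{2m}\le\sqrt{\frac{3m}n}\,\Big(3^{3/2}e\,\lambda^2\sqrt{m/n}\Big)^m\le\sqrt{\frac{3m}n}\;2^{-m}.$$
Summing over $m$ gives $O(n^{-1/2})$. ∎

**Proposition 6.1.** In both models, $\|X\|_F\le\sqrt N$ with high probability. For a tensor $A$ with $\|A\|_F=1$, the query $\mathbf 1\{\langle Y^{(j)},A\rangle>0\}$ has mean $\Phi(\langle X,A\rangle/\sqrt N)$, where $\Phi$ is the standard normal distribution function. Clip the answer to $[\Phi(-1),\Phi(1)]$ and apply $\sqrt N\,\Phi^{-1}$. Since $\Phi^{-1}$ is $5$-Lipschitz on this interval, we obtain $\langle X,A\rangle$ within $5$.

So $n$ statistical queries answer one gradient query of tolerance $5$. Appendices B.2 and C.2 apply with this tolerance, and each algorithm makes $O(n)$ gradient queries.

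For the lower bounds, apply Corollary 4.2 to the entries $(e,j)\in\mathcal E\times[N]$. An edge $e$ is revealed in at least one sample with probability $1-(e^{-\mu_e^2/N})^N=1-e^{-\mu_e^2}$, independently over $e$. A generating set of pairs $(e,j)$ gives a generating set of edges that is no larger, by cancelling repeated edges two at a time. The bounds on $p_D(S)$ in Appendices B.1 and C.1 therefore hold unchanged. ∎
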